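# On the pointwise bias and variance of multivariate associated kernel estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Associated kernels change shape with the target point and the bandwidth matrix, which makes them suitable for densities with bounded or partly bounded support. Kokonendji and Somé (2015) stated pointwise expansions of the bias and the variance of the resulting estimators. Here both expansions are obtained by integrating two elementary inequalities. The original statement is false for some kernels, so conditions on the kernel cannot be avoided. Those used here are shown to be necessary, so the short proof covers every kernel for which the expansions hold. For unimodal kernels carried by the support of the density, the variance expansion needs no further condition. Classical, multiple and bivariate beta-Sarmanov kernels are treated explicitly.

*Keywords:* Asymmetric kernel, bandwidth matrix, Lindeberg condition, nonparametric estimation, unimodality.

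## 1. Introduction

A symmetric kernel places weight outside the support of a density when the target is near the boundary. Chen (1999, 2000) avoided this with beta and gamma kernels, and Bouezmarni and Rombouts (2010) used products of them for multivariate data. Kokonendji and Somé (2015), henceforth KS, introduced general associated kernels with a full bandwidth matrix. Their main result, Proposition 2.11, expands the pointwise bias and variance of the estimator. Its proof expands the density around the mean of the kernel, re-expands the result around the target, makes a third expansion for the variance, and appeals by analogy to a lemma of Chen (1999).

Several later works address the same question. Kokonendji and Somé (2021, Proposition 3.4) restated the expansions on the orthant, with the bias remainder measured by the covariance of the kernel. Esstafa et al. (2023) studied the univariate continuous case. The closest treatment is that of Breuil and Kaakaï (2025), for univariate hazard rates. They use a Lindeberg-type condition for the bias, and an upper bound on the kernel together with lower bounds on its norms for the variance. For classical kernels with general bandwidth matrices, Skorski (2019) controlled unbounded densities through the decay of the kernel and showed that some decay is needed. Conditions (B2) and (B3) below are the counterparts of the tail conditions in these last two papers.

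Our purpose is to give a short and complete proof of the result of KS. That result cannot be proved exactly as printed: Example 2.8 shows that it fails even for a Gaussian kernel. We therefore prove it under conditions on the kernel, and then show that the expansions themselves imply those conditions. The proof uses Taylor's formula once, at the target. It needs no moment beyond the second and no bound on the height of the kernel near the target, and the variance part uses no derivative.

The device of integrating a pointwise majorant is classical for positive linear operators; see Mamedov (1959) and Korovkin (1960). Viewing the squared kernel as an approximate identity goes back at least to Parzen (1962). To our knowledge, the necessity result and the result for unimodal kernels are new for associated kernels.

Section 2 proves the expansions, applies them to classical, multiple and unimodal kernels, and states the converse. Section 3 deals with the bivariate beta kernel with correlation structure, and Section 4 gives a summary. The converse, which the direct proof does not use, is proved in the appendix, Section 5.

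## 2. Bias and variance of associated kernel estimators

Let $\mathbf X_1,\dots,\mathbf X_n$ be independent random vectors with a common probability density function (pdf) $f$, which vanishes outside its closed support $\mathbb T_d\subseteq\mathbb R^d$. We write $f\in\mathscr C^2(\mathbb T_d)$ if $f$ agrees on $\mathbb T_d$ with a twice continuously differentiable function defined near $\mathbb T_d$. Derivatives of $f$ are those of this function.

Fix a target $\mathbf x\in\mathbb T_d$ and symmetric positive definite matrices $\mathbf H=\mathbf H_n$ tending to the null matrix. Unless stated otherwise, limits are taken as $n\to\infty$ and integrals are over $\mathbb R^d$.

**Definition 2.1** (KS). Let $K=K_{\mathbf x,\mathbf H}$ be a pdf whose support contains $\mathbf x$, and let $\mathcal Z$ be a random vector with this pdf. Then $K$ is an *associated kernel* if $\mathbf a=\mathbb E(\mathcal Z)-\mathbf x$ and $\mathbf B=\operatorname{Cov}(\mathcal Z)$ tend to zero with $\mathbf H$. The corresponding estimator is
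$$\widehat f_n(\mathbf x)=\frac1n\sum_{i=1}^nK(\mathbf X_i).$$

We put
$$s=\mathbb E\|\mathcal Z-\mathbf x\|^2=\|\mathbf a\|^2+\operatorname{trace}\mathbf B,\qquad \|K\|_2^2=\int K^2,\qquad V_\delta=\{\mathbf u\in\mathbb T_d:\|\mathbf u-\mathbf x\|\le\delta\}.$$
Thus $s\to0$. The complement $V_\delta^c$ is taken in $\mathbb R^d$, so it includes the points outside $\mathbb T_d$.

### 2.1. General associated kernels

Let $\tau=\tau_n$ and $\nu=\nu_n$ be positive sequences with $\nu\to\infty$. They will be the scales of the two remainders. The conditions for the bias are:

- **(B1)** $s=O(\tau)$.
- **(B2)** $\int_{V_\delta^c}(1+\|\mathbf u-\mathbf x\|^2)K(\mathbf u)\,d\mathbf u=o(\tau)$ for every $\delta>0$.
- **(B3)** For some $R_0<\infty$, the essential supremum of $K$ on $\{\mathbf u\in\mathbb T_d:\|\mathbf u-\mathbf x\|>R_0\}$ is $O(\tau)$.

The conditions for the variance are:

- **(V1)** $\|K\|_2^2=O(\nu)$.
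- **(V2)** $\int_{V_\delta^c}K^2=o(\nu)$ for every $\delta>0$.

**Proposition 2.2.** *Let $f\in\mathscr C^2(\mathbb T_d)$.*

*(i) Under (B1)–(B3),*
$$\operatorname{Bias}\{\widehat f_n(\mathbf x)\}=\mathbf a^\top\nabla f(\mathbf x)+\frac12\operatorname{trace}\{(\mathbf a\mathbf a^\top+\mathbf B)\nabla^2f(\mathbf x)\}+o(\tau).\tag{2.1}$$
*If $f$ is bounded, (B3) is not needed.*

*(ii) If $f$ is bounded, then under (V1) and (V2),*
$$\operatorname{Var}\{\widehat f_n(\mathbf x)\}=\frac1n\|K\|_2^2f(\mathbf x)+o(\nu/n).\tag{2.2}$$

**Proof.** Let $P$ be the second-order Taylor polynomial of $f$ at $\mathbf x$. Given $\varepsilon>0$, choose $\delta>0$ such that, on $V_\delta$,
$$|f(\mathbf u)-P(\mathbf u)|\le\varepsilon\|\mathbf u-\mathbf x\|^2\qquad\text{and}\qquad|f(\mathbf u)-f(\mathbf x)|\le\varepsilon.$$

(i) We have $\mathbb E\{\widehat f_n(\mathbf x)\}=\int fK$ and $\mathbb E\{(\mathcal Z-\mathbf x)(\mathcal Z-\mathbf x)^\top\}=\mathbf a\mathbf a^\top+\mathbf B$. Hence the remainder in (2.1) is exactly $\int(f-P)K$.

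Take $R\ge R_0$ with $\int_{\|\mathbf u-\mathbf x\|>R}f\le\varepsilon$, or take $R=\infty$ if $f$ is bounded. Since $f$ is bounded on $\{\|\mathbf u-\mathbf x\|\le R\}$ and $P$ is quadratic, there is a constant $C$, independent of $n$, such that on all of $\mathbb R^d$
$$|f-P|\le\varepsilon\|\mathbf u-\mathbf x\|^2+C(1+\|\mathbf u-\mathbf x\|^2)\mathbf 1_{V_\delta^c}+f\,\mathbf 1_{\{\|\mathbf u-\mathbf x\|>R\}}.\tag{2.3}$$
Integrate against $K$. By (B1), (B2) and (B3) respectively, the three terms contribute $\varepsilon O(\tau)$, $o(\tau)$ and $\varepsilon O(\tau)$. The last term is absent if $R=\infty$. The constants in $O(\tau)$ do not depend on $\varepsilon$, so (2.1) follows.

(ii) With $M=\sup f$, we have on all of $\mathbb R^d$
$$|f-f(\mathbf x)|\le\varepsilon+M\mathbf 1_{V_\delta^c}.\tag{2.4}$$
Integrate against $K^2$. Since $n\operatorname{Var}\{\widehat f_n(\mathbf x)\}=\int fK^2-(\int fK)^2$, this gives
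$$\Big|n\operatorname{Var}\{\widehat f_n(\mathbf x)\}-\|K\|_2^2f(\mathbf x)\Big|\le\varepsilon\|K\|_2^2+M\int_{V_\delta^c}K^2+M^2=\varepsilon O(\nu)+o(\nu),$$
and (2.2) follows. $\blacksquare$

**Remark 2.3.**

(i) The two expansions in Proposition 2.11 of KS are (2.1) and (2.2) with
$$\tau=\operatorname{trace}(\mathbf H^2),\qquad\nu=(\det\mathbf H)^{-r},\quad r>0.\tag{2.5}$$
Condition (V1) is then their bound $\|K\|_2^2\lesssim c_2(\mathbf x)(\det\mathbf H)^{-r}$, with a finite constant.

(ii) KS describe $r$ as the largest exponent satisfying this bound. No largest one exists, because $\det\mathbf H\to0$ and so the bound persists when $r$ increases. Proposition 2.2 applies to any exponent satisfying the bound, including the smallest when there is one. Example 2.8(c) shows that the value $c_2(\mathbf x)=\infty$, which KS allow, must be excluded.

(iii) The choices $\tau=s$ and, for square integrable kernels, $\nu=\|K\|_2^2$ make (B1) and (V1) automatic. The second choice is allowed because $\|K\|_2^2\to\infty$. Indeed, if $D$ is a ball centred at $\mathbf x$, of arbitrarily small volume $|D|$, the Cauchy–Schwarz inequality gives
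$$|D|\,\|K\|_2^2\ge\mathbb P(\mathcal Z\in D)^2\to1.$$
With this choice, (2.2) reads
$$\operatorname{Var}\{\widehat f_n(\mathbf x)\}=\frac1n\|K\|_2^2\{f(\mathbf x)+o(1)\},\tag{2.6}$$
which implies (2.2) for every $\nu$ satisfying (V1).

We now check the conditions for the two basic families of KS.

**Example 2.4** (Classical kernels). Let $\mathbb T_d=\mathbb R^d$ and $K(\mathbf u)=(\det\mathbf H)^{-1}K_0\{\mathbf H^{-1}(\mathbf x-\mathbf u)\}$, where $K_0$ is a square integrable pdf with finite second moments. Take (2.5) with $r=1$.

Substitute $\mathbf u=\mathbf x-\mathbf H\mathbf y$ and use $\|\mathbf H\mathbf y\|^2\le\tau\|\mathbf y\|^2$. This gives (B1) and (V1), and bounds the integrals in (B2) and (V2) by
$$(1+\delta^{-2})\,\tau\int_{\|\mathbf y\|^2>\delta^2/\tau}\|\mathbf y\|^2K_0(\mathbf y)\,d\mathbf y=o(\tau)\qquad\text{and}\qquad\nu\int_{\|\mathbf y\|^2>\delta^2/\tau}K_0^2=o(\nu).$$
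So both expansions hold for bounded $f$, with the remainders of KS. If $K_0$ has compact support, (B3) holds as well. For the parametrization by $\mathbf H^{1/2}$, the same argument gives $\tau=\operatorname{trace}\mathbf H$ and $r=1/2$.

**Example 2.5** (Multiple kernels). Let $\mathbb T_d$ be a product set and $K(\mathbf u)=\prod_jK_j(u_j)$. Suppose that each univariate kernel $K_j$ satisfies (B2) and (V2) at its own scales $s_j$ and $\|K_j\|_2^2$.

If $\mathbf u\notin V_\delta$, then some coordinate $u_j$ lies outside the corresponding univariate set $V_{\delta/\sqrt d}$. Integrating out the other coordinates shows that this region contributes at most $(1+s)\,o(s_j)$ to (B2) and $o(\prod_i\|K_i\|_2^2)$ to (V2). Hence, for bounded $f$, (2.1) holds with $\tau=s=\sum_js_j$, and (2.6) holds with $\|K\|_2^2=\prod_j\|K_j\|_2^2$.

### 2.2. Unimodal types of kernel

The mode-dispersion construction of KS starts from a square integrable unimodal pdf. KS do not fix a notion of multivariate unimodality. We use that of Anderson (1955): all the sets $\{K\ge t\}$ are convex. This is the usual notion when $d=1$, and it includes every log-concave pdf.

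**Proposition 2.6.** *Let $K$ be a square integrable unimodal associated kernel. Suppose that $K$ vanishes outside $\mathbb T_d$, or that $\mathbf x$ is interior to $\mathbb T_d$. Then (V2) holds with $\nu=\|K\|_2^2$. Hence (2.6) holds for every bounded $f\in\mathscr C^2(\mathbb T_d)$.*

**Proof.** Fix $\delta>0$ and put $p=\mathbb P(\|\mathcal Z-\mathbf x\|>\delta/3)$, so that $p\le9s/\delta^2\to0$. Since $\mathbb E\{K(\mathcal Z)\}=\|K\|_2^2$, Markov's inequality shows that the set
$$A=\{\mathbf v:\|\mathbf v-\mathbf x\|\le\delta/3,\ K(\mathbf v)\le2\|K\|_2^2\}$$
satisfies $\int_AK\ge1/2-p$.

Suppose that $K(\mathbf u)>2\|K\|_2^2$ at some $\mathbf u$ with $\|\mathbf u-\mathbf x\|>\delta$. For $\mathbf v\in A$, the midpoint $(\mathbf u+\mathbf v)/2$ is farther than $\delta/3$ from $\mathbf x$. By unimodality, the value of $K$ there is at least $K(\mathbf v)$. Therefore
$$p\ge2^{-d}\int_AK\{(\mathbf u+\mathbf v)/2\}\,d\mathbf v\ge2^{-d}(1/2-p),$$
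which is impossible for large $n$. So, for large $n$, no such $\mathbf u$ exists and
$$\int_{\|\mathbf u-\mathbf x\|>\delta}K^2\le2p\,\|K\|_2^2=o(\|K\|_2^2).$$
Under either hypothesis, the left side equals $\int_{V_\delta^c}K^2$ for all small $\delta$, which suffices for (V2). $\blacksquare$

### 2.3. Necessity of the conditions

The next result shows that the conditions of Proposition 2.2 cannot be weakened. It applies in particular to the scales (2.5).

**Proposition 2.7.** *Fix $\mathbb T_d$, the target, the kernel and the sequences $\mathbf H$, $\tau$ and $\nu$.*

*(i) Expansion (2.1) holds for every bounded pdf in $\mathscr C^2(\mathbb T_d)$ if and only if (B1) and (B2) hold.*

*(ii) It holds for every pdf in $\mathscr C^2(\mathbb T_d)$ if and only if (B1)–(B3) hold.*

*(iii) Under (V1), expansion (2.2) holds for every bounded pdf in $\mathscr C^2(\mathbb T_d)$ if and only if (V2) holds.*

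The proof is in Section 5. The following examples show that the conditions do not follow from Definition 2.1.

**Example 2.8** (Failures of the unrestricted statement). Let $\varphi_v$ be the centred Gaussian pdf with covariance matrix $v\mathbf I$. Take $\mathbf x=\mathbf 0$, $\mathbf H=h\mathbf I$ and $f=\varphi_1$.

(a) Let $d=1$ and $K=\varphi_h$, a classical kernel as in Proposition 2.4(ii) of KS. Then $\mathbb E\{\widehat f_n(0)\}=f(0)(1+h)^{-1/2}$. The remainder in (2.1) is $\frac38f(0)h^2+O(h^3)$, which is not $o(h^2)$. Here (B1) fails.

(b) Let $d=1$ and $K=(1-h^2)\varphi_{h^2}+h^2\varphi_1$. This kernel is unimodal, with $\mathbf a=0$ and $\mathbf B=2h^2-h^4$. We have
$$\mathbb E\{\widehat f_n(0)\}=f(0)\{(1-h^2)(1+h^2)^{-1/2}+2^{-1/2}h^2\},$$
so the remainder is $(2^{-1/2}-2^{-1})f(0)h^2+O(h^4)$. Here (B1) holds and (B2) fails. Thus changing the remainder to $o(\operatorname{trace}\mathbf B)$ does not by itself repair the statement.

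(c) Let $d=3$ and $K=\varphi_v$ with $v=e^{-2/h}$. Then $\|K\|_2^2=(4\pi v)^{-3/2}$ and
$$n\operatorname{Var}\{\widehat f_n(\mathbf 0)\}-\|K\|_2^2f(\mathbf 0)=\|K\|_2^2f(\mathbf 0)\{(1+v/2)^{-3/2}-1\}+O(1).$$
This has exact order $e^{1/h}$. So neither (V1) nor (2.2) holds for any exponent $r$ in (2.5).

(d) Let $d=1$ and $K(u)=(1-h)\varphi_{h^2}(u)+h\varphi_{h^8}(u-1)$. Both $\|K\|_2^2$ and $\int_{|u|>1/2}K^2$ have exact order $h^{-2}$. With $r=2$, (V1) holds and (V2) fails.

## 3. Bivariate beta-Sarmanov kernel

The principal example of KS lives on $\mathbb T_2=[0,1]^2$ and uses the correlation structure of Sarmanov (1966). Write $h_j=h_{jj}$ for $j=1,2$. Let $g_j$ be the beta pdf with parameters $1+x_j/h_j$ and $1+(1-x_j)/h_j$. Its mean and variance are
$$\mu_j=\frac{x_j+h_j}{1+2h_j},\qquad\sigma_j^2=\frac{h_j(x_j+h_j)(1-x_j+h_j)}{(1+2h_j)^2(1+3h_j)}.$$
The kernel is
$$K(\mathbf u)=g_1(u_1)g_2(u_2)w(\mathbf u),\qquad w(\mathbf u)=1+\rho\,\frac{(u_1-\mu_1)(u_2-\mu_2)}{\sigma_1\sigma_2},\tag{3.1}$$
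where $\rho=h_{12}/(h_1h_2)^{1/2}\in(-1,1)$ is restricted so that $w\ge0$ on the square. The margins of $K$ are $g_1$ and $g_2$. Hence $s=\sum_j\{(\mu_j-x_j)^2+\sigma_j^2\}$ has the same order as
$$\tau=\sum_{j=1}^2\{x_j(1-x_j)h_j+h_j^2\}.\tag{3.2}$$
The following result needs neither unimodality nor any relation between $h_1$ and $h_2$.

**Proposition 3.1.** *For the kernel (3.1), every $\mathbf x\in[0,1]^2$ and every pdf $f\in\mathscr C^2([0,1]^2)$, expansion (2.1) holds with the scale (3.2), and (2.6) holds. Moreover, $\|K\|_2^2=O\{(\det\mathbf H)^{-r}\}$, with $r=1/2$ at interior targets and $r=1$ on the boundary.*

**Proof.** Write $g_j(t)=g_j(x_j)e^{-D_j(t)/h_j}$, where
$$D_j(t)=x_j\log\frac{x_j}t+(1-x_j)\log\frac{1-x_j}{1-t}$$
and terms with zero coefficient are omitted. The function $D_j$ is convex and nonnegative, and vanishes only at $x_j$. Near $x_j$ it is $O(|t-x_j|^2)$ if $0<x_j<1$, and $O(|t-x_j|)$ otherwise. Integrating $g_j$ over an interval with endpoint $x_j$, of length $h_j^{1/2}$ or $h_j$ respectively, gives
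$$\sup g_j=g_j(x_j)=\begin{cases}O(h_j^{-1/2})&\text{if }0<x_j<1,\\ O(h_j^{-1})&\text{otherwise.}\end{cases}$$
The last assertion now follows from $\det\mathbf H\le h_1h_2$ and
$$\|K\|_2^2\le g_1(x_1)g_2(x_2)\int g_1g_2w^2=(1+\rho^2)\,g_1(x_1)g_2(x_2).$$

Since $f$ is bounded, only (B2) and (V2) remain to be checked. The function $w$ is nonnegative, affine in $u_1$, and equal to $1$ at $u_1=\mu_1$. Thus
$$w\le1/\min(\mu_1,1-\mu_1)\le2+1/h_1.$$
On $W_1=\{\mathbf u\in[0,1]^2:|u_1-x_1|>\delta/2\}$ we have $D_1(u_1)\ge c$ for some constant $c>0$. So $K(\mathbf u)\le\eta\,g_2(u_2)$ on $W_1$, with $\eta=O(h_1^{-2}e^{-c/h_1})=o(h_1^2)$. Consequently,
$$\int_{W_1}K\le\eta=o(\tau),\qquad\int_{W_1}K^2\le\eta^2\|g_2\|_2^2\le\eta^2\|K\|_2^2.$$
The last step is the Cauchy–Schwarz inequality applied to $g_2(u_2)=\int_0^1K(\mathbf u)\,du_1$.

The same argument applies to the set $W_2$ defined by the second coordinate. The two sets cover $[0,1]^2\setminus V_\delta$, and $1+\|\mathbf u-\mathbf x\|^2\le3$ on the square. This proves (B2), and (V2) with $\nu=\|K\|_2^2$. $\blacksquare$

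At the four corners, (3.2) is at most $\operatorname{trace}(\mathbf H^2)$, so the bias remainder of KS is correct there. At an interior target, $s$ has order $\operatorname{trace}\mathbf H$ and the remainder is $o(\operatorname{trace}\mathbf H)$. By Proposition 2.7(i), it cannot be improved to $o\{\operatorname{trace}(\mathbf H^2)\}$ for all $f$.

## 4. Summary and final remarks

The bias expansion follows by integrating (2.3) against the kernel, and the variance expansion by integrating (2.4) against its square. With the scales (2.5), this proves the two expansions of KS for exactly those kernels for which they hold over the stated classes of densities. Here $r$ is any exponent for which their norm bound has a finite constant.

The existence of such an exponent is a property of the particular kernel. It holds for the classical and beta-Sarmanov kernels, but not for every associated kernel. The scales $\|\mathbf a\|^2+\operatorname{trace}\mathbf B$ and $\|K\|_2^2$ do not depend on how the bandwidth is parametrized, and are therefore the natural ones for studying a new kernel.

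## 5. Appendix

We prove Proposition 2.7. Sufficiency is Proposition 2.2, so only necessity remains.

For $g\in\mathscr C^2(\mathbb R^d)$, let $P_g$ be its second-order Taylor polynomial at $\mathbf x$. Whenever the integrals exist, put
$$L_ng=\int_{\mathbb T_d}gK-\int P_gK,\qquad L_n'g=g(\mathbf x)\|K\|_2^2-\int_{\mathbb T_d}gK^2.$$
Both expressions are linear in $g$. Expansion (2.1) says that $L_nf=o(\tau)$. For bounded $f$, expansion (2.2) says that $L_n'f=o(\nu)$, because $(\int fK)^2$ is bounded.

Let $f_0(\mathbf u)=e^{-\|\mathbf u\|^2}$. If $g$ has compact support and $t>0$ is small, then $f_0$ and $f_0+tg$ are both proportional on $\mathbb T_d$ to positive bounded pdfs. By linearity, if either of the two relations holds for all bounded pdfs in $\mathscr C^2(\mathbb T_d)$, it holds for all compactly supported $g\in\mathscr C^2(\mathbb R^d)$.

Fix a smooth function $\chi:\mathbb R^d\to[0,1]$ equal to $1$ for $\|\mathbf y\|\le1/2$ and to $0$ for $\|\mathbf y\|\ge1$. Set $\chi_\delta(\mathbf u)=\chi\{(\mathbf u-\mathbf x)/\delta\}$ and $q(\mathbf u)=\|\mathbf u-\mathbf x\|^2$.

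*Conditions (B2) and (V2).* Since $1-\chi_\delta\mathbf 1_{\mathbb T_d}\ge\mathbf 1_{V_\delta^c}$, the hypotheses of (i) and (iii) give, respectively,
$$\int_{V_\delta^c}(1+q)K\le-L_n\{(1+q)\chi_\delta\}=o(\tau),\qquad\int_{V_\delta^c}K^2\le L_n'\chi_\delta=o(\nu).$$

*Condition (B1).* Let $E$ be the space of functions $g\in\mathscr C^2(\mathbb R^d)$ that vanish for $\|\mathbf u-\mathbf x\|\ge1$ and have $P_g=0$. It is a Banach space for the $\mathscr C^2$ norm. The continuous functionals $L_n/\tau_n$ tend to zero at each point of $E$. By the uniform boundedness principle, their norms are bounded.

The functions $q\chi_1-q\chi_\eta$, for $0<\eta\le1$, form a bounded subset of $E$, because
$$(q\chi_\eta)(\mathbf u)=\eta^2\psi\{(\mathbf u-\mathbf x)/\eta\}\qquad\text{with }\psi(\mathbf y)=\|\mathbf y\|^2\chi(\mathbf y).$$
Hence $\int_{\mathbb T_d}(q\chi_1-q\chi_\eta)K\le C\tau$, with $C$ independent of $n$ and $\eta$. Letting $\eta\to0$ for fixed $n$ gives $\int_{V_{1/2}}qK\le C\tau$. Adding (B2) with $\delta=1/2$ gives $s=O(\tau)$.

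*Condition (B3).* Suppose that (2.1) holds for every pdf in $\mathscr C^2(\mathbb T_d)$ and that (B3) fails. Then there are indices $n_1<n_2<\cdots$ and compact sets $A_k\subseteq\{\mathbf u\in\mathbb T_d:\|\mathbf u-\mathbf x\|>k\}$, of volume $|A_k|>0$, such that
$$K_{\mathbf x,\mathbf H_{n_k}}\ge2^k\tau_{n_k}\quad\text{on }A_k.$$
Choose smooth functions $\phi_k\ge0$ that equal $1$ on $A_k$, vanish for $\|\mathbf u-\mathbf x\|\le k$, and satisfy $\int\phi_k\le2|A_k|$. The locally finite sum
$$g=\sum_{k\ge1}\frac{\phi_k}{2^k|A_k|}$$
is smooth, nonnegative and integrable. It has $P_g=0$, so $L_{n_k}g\ge\tau_{n_k}$ for all $k$. On the other hand, $f_0$ and $f_0+g$ are proportional on $\mathbb T_d$ to pdfs in $\mathscr C^2(\mathbb T_d)$, so $L_ng=o(\tau)$. This is a contradiction. $\blacksquare$
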